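# How Many Tries Does an Unknown Task Take? MaxEnt RL Is Minimax-Optimal Trial and Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Animals, like agents trained with maximum entropy reinforcement learning (MaxEnt RL), keep randomizing even when one action is known to be best. Eysenbach and Levine (2019) asked whether this behavior minimizes a natural regret, and proposed the number of attempts needed to solve an unknown task. Their result needs an agent without memory, an exact distribution-matching assumption, and a reward built from the solution. We give an answer that needs none of these. Suppose that all we know about a task is that some policy with expected return at least $v$ solves it. Let $H$ be the entropy of the MaxEnt policy with return $v$. We show (1) that this policy solves every such task in at most $e^H$ expected attempts. In a communicating stochastic MDP, no agent, whatever its memory, improves this guarantee by more than a polynomial in the horizon, and every stationary policy other than the MaxEnt one is exponentially worse. We show (2) that if tasks arrive unannounced and failures are discounted hyperbolically, then MaxEnt RL is the exact and unique minimax agent, in every finite MDP, for a larger class of tasks. No other discount even makes the minimax policy Markovian.

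## 1 Introduction

MaxEnt RL maximizes expected reward plus the entropy of the agent's actions (Ziebart, 2010; Haarnoja et al., 2018). Its policies are always stochastic, although a deterministic policy would earn at least as much reward. Humans and animals behave similarly. They often match probabilities where expected utility tells them to maximize (Vulkan, 2000).

Eysenbach and Levine (2019) asked what problem this behavior solves, and in particular whether the standard MaxEnt objective optimizes a well-defined regret. Their candidate was the *meta-POMDP*, in which an agent repeats episodes until it solves a hidden task and pays for every attempt. This problem does not mention entropy, so an equivalence with MaxEnt RL would explain where the entropy comes from.

Their analysis leaves three gaps. First, the agent must use the same policy in every episode, although remembering its failures could help (Ghosh et al., 2021). Second, some policy must match a prescribed trajectory distribution exactly, which generally fails under stochastic dynamics. Third, the reward they construct is the log-probability of the solution, so it would rationalize any Markovian policy.

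In this paper we start from an arbitrary reward and the standard MaxEnt objective, allow stochastic dynamics, and compete against all agents. Our first result (Theorem 4.2) uses the regret of Eysenbach and Levine unchanged. It shows that the exponentiated entropy of the MaxEnt policy is the minimax number of attempts, up to a polynomial in the horizon. Our second result (Theorem 5.2) is an exact equivalence. It holds when the task may appear at any time and the $k$-th failure costs $1/k$. It rests on a general fact (Theorem 5.1): when tasks are unannounced, memory is worthless under every nonincreasing discount. A converse (Theorem 5.3) shows that the hyperbolic discount is forced.

## 2 Preliminaries

We consider an MDP with a finite state set $\mathcal S$, $A\ge2$ actions, initial distribution $p_1$, dynamics $p(s'\mid s,a)$, reward $r(s,a)$, and horizon $T$. A policy may depend on the history $h_t$ of the current episode. For a trajectory $\tau=(s_1,a_1,\dots,s_T,a_T)$, write

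$$P(\tau)=p_1(s_1)\prod_{t<T}p(s_{t+1}\mid s_t,a_t),\qquad \pi[\tau]=\prod_{t\le T}\pi(a_t\mid h_t),\qquad \pi(\tau)=P(\tau)\,\pi[\tau].$$

We discard trajectories with $P(\tau)=0$ and identify a policy with its trajectory distribution. Policies then form a compact convex set. Every policy $q$ is a mixture of deterministic ones: drawing $f(h)\sim q(\cdot\mid h)$ independently at each history gives $\mathbb E f[\tau]=q[\tau]$. We call this *drawing $f$ from $q$*.

Let $J(\pi)$ be the expected return and $\mathcal H(\pi)=\mathbb E_\pi[-\log\pi[\tau]]$ the action entropy. MaxEnt RL with temperature $\alpha>0$ maximizes $J+\alpha\mathcal H$. Its solution is $\pi_\alpha(a\mid s,t)=e^{(Q_t(s,a)-V_t(s))/\alpha}$, where $V_{T+1}=0$ and

$$Q_t(s,a)=r(s,a)+\mathbb E[V_{t+1}(s')\mid s,a],\qquad V_t(s)=\alpha\log\sum_a e^{Q_t(s,a)/\alpha}.$$

Throughout, we write
$$v=J(\pi_\alpha),\qquad H=\mathcal H(\pi_\alpha).$$
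As $\alpha$ varies, $v$ takes every value strictly between the return of the uniform policy and the optimal return. Telescoping gives $\alpha\,\mathbb E_q[-\log\pi_\alpha[\tau]]=\mathbb E V_1(s_1)-J(q)$. Hence, for every policy $q$,

$$\mathbb E_q\big[-\log\pi_\alpha[\tau]\big]=H+\frac{v-J(q)}{\alpha}.\tag{1}$$

Three lines of earlier work bear on our question.

**Robustness.** MaxEnt RL is optimal against a reward adversary defined by the convex conjugate of the entropy (Eysenbach and Levine, 2019; Husain et al., 2021). For uncertain dynamics it gives a lower bound (Eysenbach and Levine, 2022), but not an identity of objectives (Ashlag et al., 2025). These uncertainty sets are derived from the entropy, so they do not explain why it should be used.

**Prediction and axioms.** The MaxEnt policy is the minimax predictor under log-loss (Grünwald and Dawid, 2004; Ziebart, 2010). Equation (1) is the identity behind that result, and our upper bounds rely on it. Pitis (2026) derives the policy from axioms that include independence of irrelevant alternatives. These accounts assume a logarithmic loss or a rule for stochastic choice.

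**Guessing.** Guessing a random string takes a number of attempts governed by Rényi entropy (Arıkan, 1996). Independent guesses attain the optimal exponent, even when reordered adversarially (Salamatian et al., 2019), and Merhav (2020) treats guesses sent through a noisy channel. These results concern strings drawn from a source, with no rewards or controlled dynamics.

## 3 What Search Problem Could MaxEnt RL Solve?

Consider a robot trained with a generic reward for tidying a kitchen. Its new owner accepts only some ways of tidying, and says only whether an attempt was acceptable. The reward is still informative, because whatever the owner wants can be done while scoring reasonably well. We make this our only assumption.

**Definition 3.1.** A *task* is a nonempty set $G$ of trajectories. It is *solvable at level $v$* if some policy $q$ has $q(G)=1$ and $J(q)\ge v$. We write $\mathcal G_v$ for the set of such tasks.

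**Definition 3.2.** An *agent* generates trajectories $\tau_1,\tau_2,\dots$, where the conditional law of $\tau_{n+1}$ given the past is an arbitrary policy $\pi_{n+1}$. Its *search time* on $G$ is $N=\min\{n:\tau_n\in G\}$. The agent *repeats* $\pi$ if $\pi_n=\pi$ almost surely for all $n$.

The agent knows the MDP and has unlimited memory, but a failure tells it only that it failed. Repeating $\pi$ gives $\mathbb EN=1/\pi(G)$, which is the regret of Eysenbach and Levine.

There are two reasons to doubt that MaxEnt RL is good at this problem. The first is memory, since an agent need not try the same thing twice. The second is luck. With exponentially many attempts, an agent can wait for rare transitions on which the task is easy. This suggests a risk-seeking policy, like the one produced by exact inference (Levine, 2018). We will see that neither memory nor luck helps much in the worst case.

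## 4 Maximum Entropy RL and Unknown Tasks

### 4.1 MaxEnt RL Attains the Minimax Search Time

The upper bound holds in every MDP.

**Lemma 4.1.** *Repeating $\pi_\alpha$ gives $\mathbb EN\le e^H$ on every task in $\mathcal G_v$.*

*Proof.* Let $q(G)=1$ and $J(q)\ge v$. Using $q[\tau]\le1$, Jensen's inequality and (1),
$$\pi_\alpha(G)\ge\sum_{\tau\in G}P(\tau)\,q[\tau]\,\pi_\alpha[\tau]=\mathbb E_q\pi_\alpha[\tau]\ge e^{\mathbb E_q\log\pi_\alpha[\tau]}\ge e^{-H}.\qquad\square$$

Call an MDP *regular* if it is communicating (every state can be reached from every other) and its stationary policies do not all have the same long-run average reward. Let $\pi^0$ be its stationary, average-reward MaxEnt policy at temperature $\alpha$ (Appendix A.1). In a regular MDP, $H$ grows linearly in $T$.

**Theorem 4.2.** *Fix a regular MDP and $\alpha>0$. There is a constant $C$ such that the following hold for all $T\ge2$.*

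*(a) There is a distribution on $\mathcal G_v$ under which every agent satisfies $\Pr[N\le n]\le n\,T^Ce^{-H}$ for all $n$. Consequently,*
$$\frac{e^H}{2T^C}\;\le\;\inf_{\text{agents}}\ \max_{G\in\mathcal G_v}\mathbb EN\;\le\;e^H .$$

*(b) Repeating $\pi^0$ has worst-case expected search time at most $Ce^H$. For every other stationary policy there is $c>0$ such that, for large $T$, repeating it has worst-case expected search time at least $e^{H+cT}$.*

The proof is in Appendix A. The hard task is to follow a hidden deterministic policy. Drawing that policy from $\pi_\alpha$ is not enough, because on lucky trajectories its actions may be easy to guess. We instead draw it from a policy that tracks how surprising its own actions have been and corrects any shortfall. This policy has surprisal at least $H-O(\log T)$ on *every* trajectory, and still earns expected return $v$.

This also explains why the standard, risk-neutral objective appears. A task can be made hard on rare trajectories at almost no cost in expected return, so waiting for luck gains nothing.

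Part (a) covers fixed budgets too. For all $n$ simultaneously, the worst-case probability that $\pi_\alpha$ succeeds within $n$ attempts is optimal up to a polynomial in $T$. Part (b) applies to the stationary versions of $\epsilon$-greedy, Boltzmann exploration on the ordinary $Q$-function, Tsallis regularization, and exact inference. Whenever one of these differs from $\pi^0$, it is exponentially worse.

### 4.2 A Simple Example

Take one state and two actions with rewards $1$ and $0$. The policy $\pi_\alpha$ plays the first with probability $\theta=1/(1+e^{-1/\alpha})$. By Stirling's formula, $\Theta(e^H/\sqrt T)$ action sequences have return at least $\theta T$, and an agent with memory can list them. So the polynomial factor in Theorem 4.2 cannot be removed.

Some connectivity is also needed. Suppose that half of all episodes start in a second, isolated state with zero reward. Then $H$ increases by $\Omega(T)$, while the agent need only search in the first state. The next section removes both the polynomial factor and this assumption by changing how failures are charged.

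## 5 Maximum Entropy RL and Unannounced Tasks

### 5.1 Discounted Regret

An agent is often not told when a new task begins. We let an adversary watch the agent and activate the task after any episode, as in Lorden's (1971) criterion for change detection. Adversarial timing also appears in patrolling games (Kempe et al., 2018).

The $k$-th failure after activation costs $d_k\ge0$. Repeating a policy that succeeds with probability $x$ therefore costs
$$\varphi(x)=\sum_{k\ge1}d_k(1-x)^k .$$
We call $d$ a *discount* if $\varphi$ is finite on $(0,1]$ and $d_k>0$ for some $k\ge2$. The cost of an agent on $G$ is
$$W_G=\sup_{n\ge0}\ \operatorname{ess\,sup}\ \mathbb E\Big[\sum_{k\ge1}d_k\,\mathbf 1(\tau_{n+1},\dots,\tau_{n+k}\notin G)\ \Big|\ \tau_1,\dots,\tau_n\Big].$$

An agent that knew $G$ would repeat a policy $f_G$ attaining $x_G=\max_\pi\pi(G)$. For a distribution $\mu$ over tasks, we therefore define
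$$\mathrm{Regret}_\mu=\mathbb E_{G\sim\mu}\big[W_G-\varphi(x_G)\big].$$

### 5.2 Memory Does Not Help

An *average policy* of an agent is any limit point $\bar\pi$ of $\frac1n\sum_{k\le n}\mathbb E\pi_k$.

**Theorem 5.1.** *Let $d$ be a nonincreasing discount, and let $\bar\pi$ be an average policy of any agent. Then, for every task $G$,*
$$W_G\ge\varphi(\bar\pi(G)).$$
*If $d$ is not constant, $\bar\pi$ has full support, and equality holds for every single-trajectory task, then the agent repeats $\bar\pi$.*

Thus every agent is matched or beaten, on all tasks at once, by a memoryless one. For $d_k\equiv1$ the inequality is a form of Kac's recurrence lemma, and it justifies the memoryless restriction of Eysenbach and Levine. Appendix B.1 gives the proof. Appendix B.2 determines exactly which discounts satisfy the inequality.

### 5.3 MaxEnt RL Solves Hyperbolic Search

Hyperbolic discounting is a standard description of animal behavior (Mazur, 1987). For $d_k=1/k$ we have $\varphi(x)=-\log x$, an identity that Coron (1999) used to estimate entropy.

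We now allow tasks that cannot be solved with certainty. The *solution* of $G$ is a trajectory drawn from $f_G$ conditioned on $G$. Let $\mathcal P_v$ consist of the task distributions whose solution, for some choice of the policies $f_G$, has the law of a policy $q$ with $J(q)\ge v$. In words, solutions earn return $v$ on average and do not systematically require luck.

This class contains every distribution on $\mathcal G_v$. For each $q$ with $J(q)\ge v$, it also contains the distribution $\mu_q$ of the task $\{\tau\}$ with $\tau\sim q$. These are target-trajectory tasks of the kind used in the meta-POMDP.

**Theorem 5.2.** *Let $d_k=1/k$. In every finite MDP, for every horizon and every $\alpha>0$:*

*(a) For every policy $q$, $\ \min_{\text{agents}}\mathrm{Regret}_{\mu_q}=\mathcal H(q)$. If $q$ has full support, the only minimizer repeats $q$.*

*(b) We have*
$$\min_{\text{agents}}\ \sup_{\mu\in\mathcal P_v}\mathrm{Regret}_\mu=H,$$
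*and the only minimizer repeats the MaxEnt policy $\pi_\alpha$.*

*Proof.* (a) We have $x_{\{\tau\}}=P(\tau)$. By Theorem 5.1,
$$\mathrm{Regret}_{\mu_q}\ge\mathbb E_q\big[-\log\bar\pi(\tau)+\log P(\tau)\big]=\mathcal H(q)+D_{\rm KL}(q\,\|\,\bar\pi).$$
Repeating $q$ attains $\mathcal H(q)$. If $q$ has full support, any minimizer has $\bar\pi=q$ and $W_{\{\tau\}}=\varphi(q(\tau))$ for all $\tau$. By Theorem 5.1 it repeats $q$.

(b) Since $\mu_{\pi_\alpha}\in\mathcal P_v$, part (a) gives the lower bound and uniqueness. For the upper bound, let $\tau_G$ be the solution of $G$. Then
$$\pi_\alpha(G)\ge\sum_{\tau\in G}P(\tau)\,f_G[\tau]\,\pi_\alpha[\tau]=x_G\,\mathbb E\,\pi_\alpha[\tau_G].$$
By Jensen's inequality, the regret $\log(x_G/\pi_\alpha(G))$ is at most $\mathbb E[-\log\pi_\alpha[\tau_G]]$. Averaging over $G\sim\mu$ and applying (1) bounds it by $H$. $\square$

Part (a) interprets the MaxEnt objective at every policy, not only at the optimum. The entropy of a policy is the least regret with which any pursuer can find its trajectory.

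Adversarial timing has only a logarithmic effect. If the task is known to start at $n=0$, every agent still has regret at least $\mathcal H(q)-\log(1+T\log(|\mathcal S|A))-2$ on $\mu_q$ (Appendix B.4).

### 5.4 No Other Discount Works

**Theorem 5.3.** *Let $d$ be any discount. Suppose that in every MDP, and for every $v$ strictly between the uniform and the optimal return, some minimax agent for $\mathcal P_v$ repeats a Markovian policy. Then $d_k=\kappa/k$ for some $\kappa>0$.*

The proof is in Appendix B.3. Under any other discount, no method that outputs a Markovian policy is always exactly optimal, whatever its regularizer. Consistency over time singles out exponential discounting (Strotz, 1955). When attempts are discounted, Markovian behavior within an attempt singles out hyperbolic discounting.

### 5.5 A Simple Example

Suppose that food appears at one of two equally likely sites. An animal that alternates between them pays $1$, since the food may appear just after it leaves. An animal that flips a coin pays $\log2\approx0.69$. If the sites have probabilities $0.7$ and $0.3$, Theorem 5.2(a) says that the only optimal behavior is to choose independently each time, with probabilities $0.7$ and $0.3$. This is probability matching.

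## 6 Discussion

MaxEnt RL answers the following question: how should an agent search, when it knows only that its task can be solved without giving up much reward? The temperature sets how much reward may be given up, and the entropy measures the search that remains.

The results have limits. Failures carry no further information, and richer feedback could make memory far more useful. The hard tasks depend on whole trajectories, so narrower classes such as goal states may favor other policies. The exponent $C$ in Theorem 4.2 depends on the MDP. Finally, Theorem 5.2 shows that hyperbolic discounting can produce probability matching. Whether it does so in animals is an empirical question.

## A Unknown Tasks

In this appendix the MDP is regular. Constants may depend on the MDP and $\alpha$, but not on $T$, and may change from line to line. We may assume that $T$ is large, since finitely many horizons can be absorbed into $C$.

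### A.1 The Stationary MaxEnt Policy

Let $V_\gamma$ be the $\gamma$-discounted soft value function, and let $R=\max|r|+\alpha\log A$, so that $|V_\gamma|\le R/(1-\gamma)$. From $s$, one can reach $s'$ in expected time at most some constant $C_0$ and then act optimally. Hence $V_\gamma(s)\ge V_\gamma(s')-2C_0R$.

Fix a state $s_0$. Along a sequence $\gamma\uparrow1$, the bounded quantities $(1-\gamma)V_\gamma(s_0)$ and $V_\gamma-V_\gamma(s_0)$ converge to some $g$ and $b$. The limit of the soft Bellman equation says that

$$-\alpha\log\pi^0(a\mid s)=g+b(s)-r(s,a)-\mathbb E[b(s')\mid s,a]\tag{2}$$

defines a policy $\pi^0$. Summing (2) along a trajectory gives, uniformly over policies $q$,

$$\alpha\,\mathbb E_q\big[-\log\pi^0[\tau]\big]=\alpha\mathcal H(q)+\alpha D_{\rm KL}(q\,\|\,\pi^0)=gT-J(q)+O(1).\tag{3}$$

The chain of $\pi^0$ is irreducible. Let $\rho^0>0$ be its stationary state-action distribution, $\bar r$ its reward rate, and $\eta>0$ its entropy rate. Averaging (2) gives $g=\bar r+\alpha\eta$. If $\pi^0$ were uniform, (3) would give all policies the same reward rate. Therefore $\eta<\log A$.

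**Nearby policies.** Let $\rho^{\rm unif}$ be the stationary distribution of the uniform policy. For $\epsilon$ in a neighborhood of $[0,1]$, the vector $(1-\epsilon)\rho^0+\epsilon\rho^{\rm unif}$ is positive and satisfies the flow equations. It is therefore the stationary distribution of a stationary policy. The entropy rate of that policy is smooth and concave in $\epsilon$, and equals $\log A>\eta$ at $\epsilon=1$. Its derivative at $0$ is thus positive.

Reparametrizing gives stationary policies $\pi^u$, for $|u|\le u_0$, with entropy rate $\eta+u$, probabilities bounded away from zero, and

$$D_{\rm KL}\big(\pi^u(\cdot\mid s)\,\|\,\pi^0(\cdot\mid s)\big)\le Cu^2.\tag{4}$$

Averaging (2) against $\rho^{\rm unif}$ shows that the uniform policy has reward rate at most $g-\alpha\log A<\bar r$. The reward rate is affine in $\epsilon$, so it exceeds $\bar r$ when $u<0$.

**Fluctuations.** We use the following standard consequence of the Poisson equation for finite irreducible chains.

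> (M) Under $\pi^u$, from any initial state, the partial sums of a bounded function $\psi(s_t,a_t)$, centered at its stationary mean, equal a martingale with bounded increments plus a bounded remainder.

The bounds depend on $\psi$ only through $\max|\psi|$. They are uniform in $u$, because the fundamental matrix of the chain is continuous in $u$.

**The finite-horizon policy.** Since $\pi_\alpha$ maximizes $J+\alpha\mathcal H$, equation (3) gives $D_{\rm KL}(\pi_\alpha\|\pi^0)=O(1)$ and

$$H=(gT-v)/\alpha+O(1).\tag{5}$$

Let $X=(\sum_tr(s_t,a_t)-\bar rT)/\sqrt T$. By (M) and Azuma's bound, $\log\mathbb E_{\pi^0}e^{\pm X}=O(1)$. The inequality $\mathbb E_{\pi_\alpha}[\pm X]\le D_{\rm KL}(\pi_\alpha\|\pi^0)+\log\mathbb E_{\pi^0}e^{\pm X}$ then gives a constant $B_0$ with

$$|v-\bar rT|\le B_0\sqrt T.\tag{6}$$

### A.2 A Policy That Is Unpredictable on Every Trajectory

Sokota et al. (2022) use the entropy of a policy to carry a message. We need a guarantee on every trajectory, which we obtain with geometrically spaced corrections of the kind used in revenue management (Jasin, 2014).

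**Lemma A.1.** *For every $B$ there is $C_B$ such that, for large $T$ and $|\Delta|\le B\sqrt T$, some policy $q$ satisfies*
$$-\log q[\tau]\ge\eta T-\Delta-C_B\quad\text{for all }\tau,\qquad J(q)\ge\bar rT+\alpha\Delta-C_B\log T.$$

*Proof.* Constants in this proof may depend on $B$.

*Construction.* We define $q$ step by step. Let $\ell_t=-\sum_{k\le t}\log q(a_k\mid h_k)$ be its surprisal so far, and define the deficit
$$D_t=\eta t-\Delta-\ell_t .$$
Split time into epochs by setting $t_0=0$, $m_j=T-t_j$, $n_j=\lceil m_j/2\rceil$ and $t_{j+1}=t_j+n_j$. There are $O(\log T)$ epochs.

Put $\delta=\min(u_0/2,\ \log A-\eta)$, and let $\nu$ be the first $t$ with $|D_t|\ge\delta(T-t)$. For large $T$ we have $1\le\nu\le T$. At steps $t$ with $t_j<t\le\min(t_{j+1},\nu)$, the policy $q$ follows $\pi^{u_j}$, where $u_j=D_{t_j}/n_j$. This is allowed, because $t_j<\nu$ implies $|u_j|\le2\delta$. After step $\nu$, the policy acts uniformly.

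*Surprisal.* The increments of $D_t$ are bounded, so $|D_\nu|\le\delta(T-\nu)+C$. Also $D_T=D_\nu-(\log A-\eta)(T-\nu)$. Hence, on every trajectory,

$$-C(T-\nu+1)\le D_T\le C.\tag{7}$$

The right-hand inequality is the first claim.

*Size of the corrections.* Suppose that $t_j<\nu$. For $t_j\le t\le\min(t_{j+1},\nu)$,
$$D_t=D_{t_j}\Big(1-\frac{t-t_j}{n_j}\Big)-\zeta_t,\qquad\text{where}\quad\zeta_t=\ell_t-\ell_{t_j}-(\eta+u_j)(t-t_j).$$
Let $\xi_j$ be the maximum of $|\zeta_t|$ over this range. Set $\xi_j=0$ if $\nu\le t_j$, and $\xi_{-1}=|\Delta|$. By (M) and Doob's inequality, $\mathbb E\xi_j^2\le Cn_j$ for $j\ge0$. Since $n_{j-1}\le2m_j$ and $\Delta^2\le B^2m_0$, we get

$$\mathbb E(\xi_{j-1}+\xi_j)^2\le Cm_j.\tag{8}$$

Each completed epoch cancels the deficit it started with. So $|D_{t_j}|\le\xi_{j-1}$ whenever $t_j<\nu$, and (8) gives $n_j\,\mathbb E[u_j^2\,\mathbf 1(t_j<\nu)]\le C$.

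Now suppose that $t_j<\nu\le t_{j+1}$. Then $\delta(T-\nu)\le|D_\nu|\le\xi_{j-1}+\xi_j$. Moreover, either $\nu=T$ or $T-\nu\ge\lfloor m_j/2\rfloor\ge m_j/3$. In both cases
$$T-\nu\le\frac{3(\xi_{j-1}+\xi_j)^2}{\delta^2m_j}.$$
Summing over epochs and using (8) gives $\mathbb E[T-\nu]\le C\log T$.

*Return.* By the chain rule and (4),
$$D_{\rm KL}(q\,\|\,\pi^0)\le C\sum_jn_j\,\mathbb E[u_j^2\,\mathbf 1(t_j<\nu)]+C\,\mathbb E[T-\nu]\le C\log T .$$
By (7), $\mathcal H(q)=\eta T-\Delta-\mathbb ED_T\le\eta T-\Delta+C\log T$. Substituting both bounds into (3), and using $g=\bar r+\alpha\eta$, proves the second claim. $\square$

### A.3 Proof of Theorem 4.2(a)

Take $B=B_0/\alpha+1$ and $\Delta=(v-\bar rT+1+C_B\log T)/\alpha$. By (6), $|\Delta|\le B\sqrt T$ for large $T$. Lemma A.1 and (5) give a policy $q$ with
$$J(q)\ge v+1,\qquad q[\tau]\le T^Ce^{-H}\quad\text{for all }\tau.$$

Draw a deterministic policy $f$ from $q$. We have $\mathbb EJ(f)\ge v+1$ and $J(f)-v\le CT$, so $\Pr[J(f)\ge v]\ge1/(CT)$. Condition on this event, and let the task be $G=\{\tau:f[\tau]=1\}$. Then $G\in\mathcal G_v$. For every fixed $\tau$,
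$$\Pr[\tau\in G]\le CT\,q[\tau]\le T^{C}e^{-H}=:\varepsilon,$$
after enlarging $C$.

The agent's sequence $\tau_1,\tau_2,\dots$ is independent of $G$, so a union bound gives $\Pr[N\le n]\le n\varepsilon$. Therefore $\mathbb EN\ge\sum_{n\ge0}(1-n\varepsilon)_+\ge1/(2\varepsilon)$. The upper bound is Lemma 4.1. $\square$

### A.4 Proof of Theorem 4.2(b)

The bound for $\pi^0$ follows from the proof of Lemma 4.1, with (3) and (5) in place of (1).

Let $\pi'\ne\pi^0$ be stationary. Since $\rho^0>0$, the $\rho^0$-mean of $-\log\pi'(a\mid s)$ exceeds $\eta$. Choose $L\ge\log A$ so large that $\psi=\min(L,-\log\pi')$ also has $\rho^0$-mean above $\eta$. Then choose $u<0$ so close to zero that the stationary mean $\eta'$ of $\psi$ under $\pi^u$ exceeds $\eta$. Fix $\eta''$ with $\eta<\eta''<\min(\eta',\log A)$, and put
$$Y_t=\sum_{k\le t}\psi(s_k,a_k)+(T-t)\log A .$$

Define a policy $q$ as follows. At step $t+1$ it follows $\pi^u$ if $Y_t\ge\eta''T+\log A$. Otherwise it plays an action that is least likely under $\pi'$. A step of the first kind lowers $Y$ by at most $\log A$, and a step of the second kind does not lower it. So every trajectory in the support of $q$ has $Y_T\ge\eta''T$, and hence $\pi'[\tau]\le e^{-\eta''T}$.

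By (M) and Doob's inequality, a step of the second kind occurs with probability $O(1/T)$. Thus $J(q)\ge J(\pi^u)-O(1)$. The reward rate of $\pi^u$ exceeds $\bar r$, so (6) gives $J(q)\ge v$ for large $T$.

Some deterministic $f$ drawn from $q$ therefore has $J(f)\ge v$. Its task $G=\{\tau:f[\tau]=1\}$ lies in $\mathcal G_v$ and satisfies $\pi'(G)=\mathbb E_f\pi'[\tau]\le e^{-\eta''T}$. By (5) and (6), $H=\eta T+O(\sqrt T)$, which proves the claim. $\square$

## B Unannounced Tasks

### B.1 Proof of Theorem 5.1

Fix $x\in(0,1)$, and write $y=1-x$ and $c=\varphi(x)$. For $k,m\ge0$, define $e_k$ and $w_m$ by
$$e_k=\sum_{j\ge0}d_{k+1+j}\,y^j,\qquad\sum_{j=0}^me_j\,w_{m-j}=1.$$
We have $ye_0=c$ and $e_{k-1}-ye_k=d_k$. In terms of formal generating series, $(y-z)e(z)=c-d(z)$ and $(1-z)w(z)e(z)=1$. Hence

$$(1-z)\,w(z)\,\big(c-d(z)\big)=y-z.\tag{9}$$

Subtracting consecutive defining equations for $w$ gives

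$$e_0w_m=\sum_{j=1}^m(e_{j-1}-e_j)\,w_{m-j}\qquad(m\ge1).\tag{10}$$

If $d$ is nonincreasing, then so is $e$, and all $w_m\ge0$ by induction. If $d$ is also nonconstant, then $e_0>e_1$ and all $w_m>0$. The number $w_m$ is the weight that the adversary will place on activating the task $m$ episodes after the agent last visited it.

Fix an agent and a task $G$, and let $\mathbb E_n$ denote expectation given $\tau_1,\dots,\tau_n$. Put $Z_{n,k}=\mathbf 1(\tau_{n+1},\dots,\tau_{n+k}\notin G)$, with $Z_{n,0}=1$. Define the slack and the age by
$$\sigma_n=c-\mathbb E_n\sum_{k\ge1}d_kZ_{n,k},\qquad L_n=\max\{k\le n:Z_{n-k,k}=1\}.$$

**Lemma B.1.** *Let $d$ be any discount. Suppose that all $w_m\ge0$ and that $W_G\le c$. Then $\mathbb E_nZ_{n,k}\le C\lambda^k$ for some $\lambda<1$, and*

$$\sum_{n=1}^{M}\big(\Pr[\tau_n\in G]-x\big)=\sum_{m=0}^{M-1}\mathbb E\big[w_{L_m}\sigma_m\big]+\beta_M.\tag{11}$$

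*The remainder $\beta_M$ is bounded, and it tends to zero if $\mathbb E\sigma_m\to0$. If all $\sigma_m$ vanish almost surely, then $\pi_n(G)=x$ almost surely for all $n$.*

*Proof.* By assumption, $0\le\sigma_n\le c$. Since $c<\sum_kd_k$, we can choose $K$ with $\sum_{k\le K}d_k>c$. Then $\mathbb E_nZ_{n,K}\le c/\sum_{k\le K}d_k<1$ for all $n$. Iterating gives the geometric bound.

Let $\gamma_k=w_k-w_{k-1}$, with $w_{-1}=0$. The defining equation gives $0\le w_k\le1/e_0$, so $|\gamma_k|\le1/e_0$. Fix $n$ and write $S_k=\mathbb E_nZ_{n,k}$. Because $Z_{n,k}Z_{n+k,j}=Z_{n,k+j}$,
$$\mathbb E_n[\sigma_{n+k}Z_{n,k}]=cS_k-\sum_{j\ge1}d_jS_{k+j}.$$
Both terms on the right lie in $[0,cS_k]$. We may therefore multiply by $\gamma_k$, sum over $k$, and collect the coefficient of each $S_i$. By (9), the result is $yS_0-S_1$. That is,

$$\pi_{n+1}(G)-x=\sum_{k\ge0}\gamma_k\,\mathbb E_n[\sigma_{n+k}Z_{n,k}].\tag{12}$$

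This proves the last claim of the lemma.

Now take expectations in (12) and sum over $0\le n<M$. For each $m<M$, the terms with $n+k=m$ add up to
$$\mathbb E\Big[\sigma_m\sum_{k\le L_m}\gamma_k\Big]=\mathbb E[w_{L_m}\sigma_m].$$
For each $k$, at most $k$ values of $n$ remain. Hence
$$|\beta_M|\le\frac1{e_0}\sum_{k\ge1}k\,\min\Big(cC\lambda^k,\ \sup_{m\ge M}\mathbb E\sigma_m\Big).$$
This is bounded. If $\mathbb E\sigma_m\to0$, it tends to zero by dominated convergence. $\square$

*Proof of Theorem 5.1.* Suppose that $W_G<\varphi(\bar\pi(G))$. Then $\bar\pi(G)<1$, and by monotone convergence some $x\in(\bar\pi(G),1)$ has $W_G\le\varphi(x)$. The right side of (11) is bounded below. Dividing by $M$ and passing to the limit point gives $\bar\pi(G)\ge x$, a contradiction.

For the equality case, apply (11) to each $G=\{\tau\}$ with $x=\bar\pi(\tau)\in(0,1)$, and sum over $\tau$. The left sides add up to zero. The remainders are bounded and all other terms are nonnegative, so $\sum_m\mathbb E[w_{L_m}\sigma_m]<\infty$ for every $\tau$. For any $k$,
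$$\mathbb E\sigma_m\le\frac{\mathbb E[w_{L_m}\sigma_m]}{\min_{i\le k}w_i}+cC\lambda^k .$$
Hence $\mathbb E\sigma_m\to0$, and every remainder tends to zero. The summed identity now forces $\sum_m\mathbb E[w_{L_m}\sigma_m]=0$ for every $\tau$. Since all $w_m>0$, every slack vanishes. Lemma B.1 gives $\pi_n(\tau)=\bar\pi(\tau)$ for all $n$ and $\tau$. $\square$

### B.2 When Does Memory Help?

**Lemma B.2.** *The inequality of Theorem 5.1 holds for all MDPs, agents and tasks if and only if $w_m\ge0$ for all $m\ge0$ and $x\in(0,1)$.*

*Proof.* The proof of the inequality above used only $w_m\ge0$.

Conversely, suppose that $w_m<0$ for some $m$ and $x$. Let $u_k$ be the coefficients of $1/(c-d(z))$, with $u_k=0$ for $k<0$. By (9), $w_m=u_m-x\sum_{j\le m}u_j$.

Put $S_k=y^k+\epsilon u_{m-k}$. For small $\epsilon>0$ this sequence is positive and decreasing, and
$$cS_k-\sum_{j\ge1}d_jS_{k+j}=\epsilon\,\mathbf 1(k=m)\ge0 .$$
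In a two-armed bandit, let $G$ be the first arm. Let the agent pull it with probability $1-S_{k+1}/S_k$ when the age is $k$. Then $W_G\le c$. By the renewal theorem, $\bar\pi(G)=S_0/\sum_kS_k$. This is less than $x$, because $S_0-x\sum_kS_k=\epsilon w_m<0$. Therefore $W_G\le\varphi(x)<\varphi(\bar\pi(G))$. $\square$

If $d$ is nondecreasing and nonconstant, then $e_1>e_0$, and (10) gives $w_1<0$. Among monotone discounts, the undiscounted regret of Eysenbach and Levine is therefore exactly the boundary beyond which memory helps.

### B.3 Proof of Theorem 5.3

The function $\varphi$ is analytic and strictly convex on $(0,1)$, with $\varphi'<0$. Let $\chi$ be its inverse.

Take one state, three actions with rewards $r(i)=-c_i$, and $T=2$. Let $c_1\ne c_2$ be close to $\varphi(1/9)/2$. By the implicit function theorem, we can choose $c_3$ so that
$$\pi^*(i,j)=\chi(c_i+c_j)$$
is a probability distribution on the nine trajectories. Let $q^*(\tau)\propto1/|\varphi'(\pi^*(\tau))|$, and set $v=J(q^*)$. The probability $q^*(\tau)$ is positive and strictly increasing in the return of $\tau$. So $v$ lies strictly between the uniform and the optimal return.

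Every task in this MDP has $x_G=1$, and $\varphi(\pi(G))\le\varphi(\pi(\tau))$ for $\tau\in G$. The worst-case regret over $\mathcal P_v$ of repeating $\pi$ is therefore
$$\max_{q:\,J(q)\ge v}\ \mathbb E_q\,\varphi(\pi(\tau)).$$
For $\pi^*$ this equals $-v$. For $\pi\ne\pi^*$, take $q=q^*$. The product $q^*(\tau)\varphi'(\pi^*(\tau))$ does not depend on $\tau$, so strict convexity gives a value larger than $-v$.

A minimax agent that repeats a policy must thus repeat $\pi^*$, and by hypothesis $\pi^*$ is Markovian. With one state, this means that its two actions are independent. Hence
$$\chi(2c_1)\,\chi(2c_2)=\chi(c_1+c_2)^2 .$$
This holds for all $c_1,c_2$ in an interval, so $\log\chi$ is affine near $\varphi(1/9)$. Thus $\varphi(x)=\kappa'-\kappa\log x$ near $1/9$, and by analyticity on all of $(0,1)$. Letting $x\to1$ gives $\kappa'=0$. Comparing coefficients gives $d_k=\kappa/k$. $\square$

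### B.4 Announced Tasks

We adapt a standard argument for one-to-one codes (see Alon and Orlitsky, 1994). Let $d_k=1/k$, and let the task $\{\tau\}$, with $\tau\sim q$, be active from the first episode. Let $K=\mathbb E\sum_{k<N}1/k$ be the agent's cost, which we may assume is finite.

Put $\epsilon=1/(1+T\log(|\mathcal S|A))$ and $\omega_k=k^{-\epsilon}-(k+1)^{-\epsilon}\ge\epsilon(k+1)^{-1-\epsilon}$. The mixture $\tilde\pi=\sum_k\omega_k\,\mathbb E\pi_k$ is a policy, and $\tilde\pi(\tau)\ge\mathbb E[\omega_N\mid\tau]$.

Let $\Lambda=\mathbb E_q[-\log q(\tau)]$, so that $\Lambda\le1/\epsilon$. Gibbs' inequality, Jensen's inequality, and $\log(N+1)\le1+\sum_{k<N}1/k$ give
$$\Lambda\le\mathbb E_q[-\log\tilde\pi(\tau)]\le\mathbb E[-\log\omega_N]\le\log(1/\epsilon)+(1+\epsilon)(K+1).$$
Hence $K\ge\Lambda-\log(1/\epsilon)-2$. An agent that knows the task pays $\mathbb E_q[-\log P(\tau)]=\Lambda-\mathcal H(q)$. The regret is therefore at least $\mathcal H(q)-\log(1/\epsilon)-2$. $\square$
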